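# Linear Minimax Estimation under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression when the coefficient vector lies in a known symmetric convex set and the covariates at test time differ from those in the training data. Estimators that are linear in the responses, such as ridge regression, are known to be close to minimax for certain constraint sets, for example ellipsoids. We characterize all sets with this property. Linear estimators are minimax up to a dimension-free factor, for every design and every test distribution, if and only if the norm defined by the constraint set has bounded type 2 constant $T$. More precisely, the worst-case ratio between the linear and the unrestricted minimax risk lies between $cT^{2/3}$ and $21T^2$. Without covariate shift, the ratio is bounded if and only if the dual norm has bounded weak cotype 2 constant. The two conditions differ: for the cube in $\mathbb R^d$, the ratio is bounded without shift and has order $\log d$ with shift. We also determine its order under shift for all $\ell_p$ and Schatten balls.

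## 1 Introduction

Prediction methods are often deployed on covariates whose distribution differs from the one seen in training. Directions that matter at test time may then be poorly covered by the data, and an estimator has to fill the gap using prior knowledge about the parameter. Many standard methods, including ridge regression and spectral filtering, do this while remaining linear in the responses. It is therefore natural to ask for which kinds of prior knowledge linearity is harmless.

In this work, we answer this question for the model
$$Y=X\theta+\epsilon,\qquad \epsilon\sim N(0,I_n),\qquad \theta\in B,\tag{1}$$
where $X\in\mathbb R^{n\times d}$ is the design and $B\subseteq\mathbb R^d$ is symmetric and convex. If the test covariates have second moment matrix $\Gamma$, then the excess prediction error of an estimator $\hat\theta$ is $(\hat\theta-\theta)^\top\Gamma(\hat\theta-\theta)$.

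The classical theory treats diagonal $X^\top X$ and $\Gamma$. Pinsker (1980) shows that linear estimators are asymptotically minimax over ellipsoids. Donoho, Liu and MacGibbon (1990) show that they lose at most a factor $1.25$ over hyperrectangles and, more generally, over orthosymmetric quadratically convex sets, whereas the loss is unbounded over $\ell_p$ balls with $p<2$. Donoho (1994) obtains the factor $1.25$ for arbitrary symmetric convex sets when $\Gamma$ has rank one. Lei, Hu and Lee (2021) bring these results to covariate shift. Their guarantee is for a Euclidean ball and requires that $\Gamma$ commutes with the source covariance or has rank one.

Beyond the diagonal case, several sufficient conditions are available. Constant factors for ellipsoids are obtained by Pathak, Wainwright and Xiao (2024) and by Liu, Zhang, Chen and Fang (2025). The most general results are due to Juditsky and Nemirovski (2018a,b). They consider sets described by quadratic or semidefinite constraints, including $\ell_p$ balls with $p\ge2$, and lose a factor that is logarithmic in the size of the description. Without shift, Javanmard and Zhang (2012) prove a logarithmic bound for polytopes, and Neykov (2025) uses a type 2 assumption to construct efficient estimators with nearly minimax rates. To our knowledge, no condition on a general set $B$ was known to be both necessary and sufficient.

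We give such a condition. Let $\rho(B)$ be the largest ratio between the linear and the unrestricted minimax risk over all $X$ and $\Gamma$. Let $T(B)$ be the type 2 constant of the norm with unit ball $B$, which measures how much cancellation occurs in random sums. Theorem 1 shows that, in every dimension,
$$c\,T(B)^{2/3}\le\rho(B)\le21\,T(B)^2.\tag{2}$$
The upper bound removes the dependence on the dimension from the known guarantees for $\ell_p$ balls with fixed $p\in(2,\infty)$. Our main contribution is the lower bound, which says that no other sets admit such a guarantee. It uses two kinds of shift: one reweights the directions of a full-rank design, and the other leaves a subspace unobserved. We show that at least one of them defeats all linear estimators whenever $T(B)$ is large.

Section 2 introduces the setting, states the main theorem and derives the upper bound. Section 3 analyzes the two kinds of shift. Section 4 gives the characterization without shift, and Section 5 applies the results to standard constraint sets. Auxiliary results and all proofs are in the appendix.

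## 2 The price of linearity

We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector of the appropriate dimension, and $c,C$ for positive universal constants that may change between occurrences.

**Setting 1.** Let $B\subseteq\mathbb R^d$ be a *body*, that is, a compact convex set with non-empty interior and $B=-B$. Let $\|\cdot\|$ be the norm with unit ball $B$ and let $\|y\|_*:=\max_{\theta\in B}y^\top\theta$. For model (1) and a matrix $\Gamma\succeq0$, define
$$R:=\inf_{\hat\theta}\sup_{\theta\in B}\mathbb E\big[(\hat\theta-\theta)^\top\Gamma(\hat\theta-\theta)\big],$$
where the infimum is over all estimators. Define $R^{\rm lin}$ in the same way, with the infimum restricted to $\hat\theta=HY$. All estimators may depend on $B$, $X$ and $\Gamma$.

The noise level is absorbed into $X$. The design is deterministic except in Section 2.1, where it may also be random and independent of the noise, with $H=H(X)$.

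**Definition 1 (price of linearity).** We denote by $\rho(B)$ the smallest number such that $R^{\rm lin}\le\rho(B)R$ for all $n$, all deterministic $X$ and all $\Gamma$. We denote by $\rho_0(B)$ the corresponding number when $\Gamma$ is restricted to equal $X^\top X$.

Thus $\rho_0$ describes prediction at the training covariates, and $1\le\rho_0(B)\le\rho(B)$.

**Definition 2 (type 2).** The (Gaussian) type 2 constant $T(B)$ is the smallest $T$ such that, for all $N$ and all $x_1,\dots,x_N\in\mathbb R^d$,
$$\mathbb E\Big\|\sum_{i=1}^Ng_ix_i\Big\|^2\le T^2\sum_{i=1}^N\|x_i\|^2.$$

We always have $T(B)\ge1$, with equality for ellipsoids.

**Theorem 1.** *For every body $B\subseteq\mathbb R^d$,*
$$c\,\max\Big\{T(B)^{2/3},\ \frac{T(B)^2}{\log^4(2d)}\Big\}\le\rho(B)\le21\,T(B)^2.$$
*In particular, $\rho$ is bounded on a family of bodies of arbitrary dimensions if and only if $T$ is bounded on that family.*

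The proof, given in Appendix B.7, combines the four propositions below. We use the cube as a running example.

**Example 1.** Let $B=[-1,1]^d$ with $d\ge2$. If $X^\top X$ and $\Gamma$ are diagonal, then $R^{\rm lin}\le1.25R$ (Donoho, Liu and MacGibbon, 1990). However, $T(B)^2$ has order $\log d$, so by Theorem 1 no constant works for all $X$ and $\Gamma$.

### 2.1 Second moments and the upper bound

The average risk of a linear estimator depends on a prior only through its second moment matrix. The matrices that arise from priors on $B$ form the compact convex set
$$\mathcal K:=\operatorname{conv}\{\theta\theta^\top:\theta\in B\}=\Big\{\sum_ix_ix_i^\top:\sum_i\|x_i\|^2\le1\Big\}.$$
Since $\sum_ig_ix_i$ is Gaussian with covariance $\sum_ix_ix_i^\top$, Definition 2 can be written as
$$T(B)^2=\max_{\Omega\in\mathcal K}\mathbb E\|\Omega^{1/2}g\|^2.\tag{3}$$
For $\Omega\succeq0$, the Bayes risk of the prior $N(0,\Omega)$ is
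$$\Phi(\Omega):=\mathbb E\operatorname{tr}\Gamma\big(\Omega-\Omega X^\top(I+X\Omega X^\top)^{-1}X\Omega\big),$$
where the expectation is over $X$. The following duality is classical (see, e.g., Pilz, 1986).

**Lemma 1.** *It holds that $R^{\rm lin}=\sup_{\Omega\in\mathcal K}\Phi(\Omega)$. Moreover, $\Phi$ is monotone in the Loewner order, and $\Phi(s^2\Omega)\ge s^2\Phi(\Omega)$ for $s\in[0,1]$.*

By (3), a Gaussian prior with covariance in $\mathcal K$ puts most of its mass on $B$ after it is shrunk by a factor of order $T(B)$. This yields the upper bound.

**Proposition 1.** *For every deterministic or random design and every $\Gamma$, it holds that $R^{\rm lin}\le\frac{81}4T(B)^2R$.*

Shrunken Gaussian priors are also used by Juditsky and Nemirovski (2018a,b). Our treatment of the mass outside $B$ is similar to the analysis of truncated Gaussian measures by Traub, Wasilkowski and Woźniakowski (1988).

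## 3 Analysis of the two shifts: reweighted directions and unobserved subspaces

Which shift is effective depends on one more geometric quantity. For $f:\mathbb R^m\to\mathbb R^d$, write $\|f\|_{L^2}:=(\mathbb E\|f(g)\|^2)^{1/2}$. Let $Q_kf$ be the part of degree $k$ in the Hermite expansion of $f$, so that $Q_1f(x)=\mathbb E[f(g)g^\top]x$.

**Definition 3 ($K$-convexity).** We denote by $\kappa(B)$ the smallest $\kappa$ such that $\|Q_1f\|_{L^2}\le\kappa\|f\|_{L^2}$ for all $m$ and all square integrable $f$.

We have $\kappa(B)\ge1$. It is finite because $Q_1$ is a contraction for the Euclidean norm and all norms on $\mathbb R^d$ are equivalent.

### 3.1 Reweighted directions

Choose coordinates in which $I\in\mathcal K$ and take $X=I$. By Lemma 1, every linear estimator has worst-case risk at least $\frac12\operatorname{tr}\Gamma$. Projecting $Y$ onto $B$ in the metric given by $\Gamma$ has risk at most $\mathbb E\|\Gamma g\|_*$. Choosing $\Gamma$ by the duality between type and cotype (Maurey and Pisier, 1976) gives the following bound.

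**Proposition 2.** *It holds that $T(B)\le2\rho(B)\kappa(B)$.*

This is not sufficient on its own. For the cube, $T$ and $\kappa$ have the same order.

### 3.2 Unobserved subspaces

We now split $\mathbb R^d$ into a subspace $F$ that the design does not see and its orthogonal complement, which the design measures with increasing precision. A nonlinear estimator can use the constraint to locate $\theta$ up to the section $2B\cap F$. A linear estimator pays for every second moment matrix on $F$ that is dominated by an element of $\mathcal K$.

**Lemma 2.** *Let $F$ be a subspace. Let $\Omega\succeq0$ have range in $F$ and satisfy $\Omega\preceq\Omega'$ for some $\Omega'\in\mathcal K$. Then, for all $\Gamma\succeq0$,*
$$\operatorname{tr}\Gamma\Omega\le4\rho(B)\max_{\theta\in B\cap F}\theta^\top\Gamma\theta.$$

We choose $F$ at random, as in Dvoretzky's theorem and in the work of Kashin (1977).

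**Proposition 3.** *Let $U=(x_1,\dots,x_N)\in\mathbb R^{d\times N}$ be non-zero with $\sum_i\|x_i\|^2\le1$. Let $\ell:=\mathbb E\|Ug\|$ and $b:=\max_{|z|\le1}\|Uz\|$. Then $b\le1$ and*
$$\rho(B)\ge\frac{\ell^4}{288\,b^2N}.$$

**Example 1 (continued).** Let $N=\lfloor\log_2d\rfloor$ and index $2^N$ of the coordinates by $s\in\{-1,1\}^N$. Let $x_i$ have entry $s_i/\sqrt N$ in coordinate $s$, and zeros in the remaining coordinates. Then $\|Ug\|=\sum_i|g_i|/\sqrt N$, so $\ell^2=2N/\pi$ and $\rho(B)\ge N/(72\pi^2)$. Together with Proposition 1, this shows that $\rho(B)$ has order $\log d$.

### 3.3 Combining the two shifts

Proposition 3 is useful when a small number of vectors has a large random sum. The next result produces such vectors whenever $\kappa(B)$ is large, which is the case left open by Proposition 2.

**Proposition 4.** *Let $N=\lceil81\kappa(B)^2\rceil$. There are $x_1,\dots,x_N$ with $\sum_i\|x_i\|^2\le1$ and*
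$$\mathbb E\Big\|\sum_{i=1}^Ng_ix_i\Big\|\ge\frac{\kappa(B)}{2\sqrt\pi}.$$

This is a quantitative form of the theorem of Pisier (1982) that spaces of non-trivial type are $K$-convex. We need the dependence of $N$ on $\kappa$ and give a direct proof. Propositions 3 and 4 yield $\kappa^2\le C\rho$, and Proposition 2 then yields $T\le C\rho^{3/2}$.

**Remark 1 (Relation to Maurey's extension theorem).** For noiseless data, the analogue of Proposition 1 is the theorem of Maurey (1974) on extending Hilbert space valued operators from subspaces of a type 2 space. Its converse holds for special classes of spaces (Casazza and Nielsen, 2003) and, as far as we know, is open in general. Theorem 1 does not settle that question, because Proposition 2 uses the noise in model (1).

## 4 Prediction without shift

If $\Gamma=X^\top X$, the task is to estimate $\mu=X\theta$ in the set $D=XB$ under Euclidean loss. For a compact symmetric convex set $D$, define its Gaussian width and its Kolmogorov widths by
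$$w(D):=\mathbb E\max_{\mu\in D}g^\top\mu,\qquad\delta_k(D):=\min_{\dim E<k}\ \max_{\mu\in D}\operatorname{dist}(\mu,E),$$
where $E$ ranges over linear subspaces. We use two constants:
$$\omega(B):=\sup_{X\ne0,\ k\ge1}\frac{\sqrt k\,\delta_k(XB)}{w(XB)},\qquad v(B):=\sup_{k,\,A}\ \min_{\mathcal E\supseteq AB}\Big(\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}AB}\Big)^{1/k}.$$
Here $A$ ranges over surjective linear maps $\mathbb R^d\to\mathbb R^k$ and $\mathcal E$ over centered ellipsoids. Up to a universal factor, $\omega(B)$ is the weak cotype 2 constant of the dual norm (Milman and Pisier, 1986). It is known that $v(B)$ is bounded by a function of $\omega(B)$ alone; see (F6) in Appendix A.

**Theorem 2.** *For every body $B$,*
$$\tfrac14\,\omega(B)\le\rho_0(B)\le1010\,v(B)^2.$$
*In particular, $\rho_0$ is bounded on a family of bodies if and only if the dual norms have bounded weak cotype 2 constants.*

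The upper bound compares Kolmogorov widths with volumes of projections, an approach also taken by Javanmard and Zhang (2012).

**Example 1 (continued).** The dual norm of the cube is the $\ell_1$ norm, whose cotype 2 constant is bounded. Hence $\rho_0(B)\le C$. Correlated designs alone therefore do not cause the factor $\log d$; it requires a mismatch between training and test covariates.

## 5 Standard constraint sets

For the most common constraints, the upper bound in Theorem 1 has the correct order. We write $\asymp$ for equality up to universal factors.

**Corollary 1.** *Let $d\ge2$, and let $B_p$ be either the $\ell_p$ ball in $\mathbb R^d$ or the Schatten $p$-ball in $\mathbb R^{d\times d}$.*

1. *If $1\le p\le2$, then $\rho(B_p)\asymp d^{2/p-1}$.*
2. *If $2\le p\le\infty$, then $\rho(B_p)\asymp\min\{p,\log d\}$, while $\rho_0(B_p)\le C$.*
3. *The supremum of $\rho(B)$ over bodies of the form $\{\theta:\max_{j\le m}|A_j\theta|\le1\}$ has order $\log(2m)$.*

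The third statement shows that the logarithmic dependence on the number of constraints in the guarantees of Juditsky and Nemirovski (2018a,b) cannot be removed by any choice of linear estimator.

## 6 Summary

We characterize the symmetric convex constraints under which linear estimators are minimax up to a constant in Gaussian linear regression. Under arbitrary covariate shift, the condition is type 2 of the constraint norm. Without shift, it is weak cotype 2 of the dual norm.

The exponent $2$ in (2) is sharp by Corollary 1. We do not know whether the exponent $2/3$ can be improved without introducing a dependence on the dimension. Our results concern risk only, and the cost of computing the best linear estimator for a general body is a separate question.

## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.
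- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- J. Bourgain and V. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.*, 1987.
- P. Casazza and N. Nielsen. The Maurey extension property for Banach spaces with the Gordon–Lewis property and related structures. *Studia Math.*, 2003.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.
- K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.*, 1953.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- A. Javanmard and L. Zhang. The minimax risk of truncated series estimators for symmetric convex polytopes. *ISIT*, 2012.
- A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 2018a.
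- A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.*, 2018b.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 1994.
- Q. Lei, W. Hu and J. D. Lee. Near-optimal linear regression under distribution shift. *ICML*, 2021.
- Y. Liu, H. Zhang, Q. Chen and C. Fang. Optimal algorithms in linear regression under covariate shift: on the importance of precondition. arXiv:2502.09047, 2025.
- B. Maurey. Un théorème de prolongement. *C. R. Acad. Sci. Paris*, 1974.
- B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 1976.
- V. Milman and G. Pisier. Banach spaces with a weak cotype 2 property. *Israel J. Math.*, 1986.
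- M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. Preprint, 2025.
- A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.*, 1986.
- R. Pathak, M. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 2024.
- J. Pilz. Minimax linear regression estimation with symmetric parameter restrictions. *J. Statist. Plann. Inference*, 1986.
- M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
- G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. *Ann. of Math.*, 1982.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Math.*, 1974.
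- J. Traub, G. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

## Appendix A. Auxiliary results

We use the following published results. The dimension-free bounds (2) need only (F1)–(F4).

**(F1)** (Fan, 1953.) Let $f$ be real-valued on $\mathcal H\times\mathcal K$, with $\mathcal H$ convex and $\mathcal K$ compact and convex. If $f$ is convex in its first argument, and concave and continuous in its second, then $\inf_{\mathcal H}\max_{\mathcal K}f=\max_{\mathcal K}\inf_{\mathcal H}f$.

**(F2)** (Anderson, 1955.) If $Z$ is centered Gaussian or uniform on a body, and $S$ is symmetric and convex, then $\mathbb P(Z+x\in S)\le\mathbb P(Z\in S)$ for all $x$.

**(F3)** (Gordon, 1985.) Let $G\in\mathbb R^{N\times k}$ have independent standard Gaussian entries, and let $U,\ell,b$ be as in Proposition 3. Then $\mathbb E\min_{|z|=1}\|UGz\|\ge\ell-b\sqrt k$ and $\mathbb E\|G\|_{\rm op}\le\sqrt N+\sqrt k$.

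**(F4)** For independent uniform signs $\xi_i$,
$$\Big(\mathbb E\Big\|\sum_i\xi_ix_i\Big\|^2\Big)^{1/2}\le\sqrt2\,\mathbb E\Big\|\sum_i\xi_ix_i\Big\|\le\sqrt\pi\,\mathbb E\Big\|\sum_ig_ix_i\Big\|.$$
The first inequality is due to Latała and Oleszkiewicz (1994), and the second follows from Jensen's inequality.

**(F5)** For every compact symmetric convex $D\subseteq\mathbb R^d$ and $1\le j\le d$, some subspace of codimension less than $j$ intersects $D$ in a set of Euclidean radius at most $Cw(D)/\sqrt j$ (Pajor and Tomczak-Jaegermann, 1986). Moreover, $\kappa(B)\le C\log(2d)$ for every body $B\subseteq\mathbb R^d$ (Pisier, 1989, Chapter 2).

**(F6)** There is a non-decreasing function $\psi$ such that $v(B)\le\psi(\omega(B))$ for all bodies. Indeed, the volume ratios of all subspaces of a normed space are bounded in terms of its weak cotype 2 constant (Milman and Pisier, 1986; Pisier, 1989, Chapter 10). The polar of $AB$ is the unit ball of a subspace of the dual space, and the reverse Santaló inequality (Bourgain and Milman, 1987) transfers the bound to $AB$.

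**(F7)** For $2\le p<\infty$, the $\ell_p$ and Schatten $p$-balls satisfy $T(B_p)\le\sqrt{p-1}$ (Ball, Carlen and Lieb, 1994). For $2\le p\le\infty$, their dual norms have cotype 2, and hence weak cotype 2, with a universal constant (Tomczak-Jaegermann, 1974).

Whenever a minimizer below is not unique, we take the one of smallest Euclidean norm.

**Lemma 3.** *Let $D$ be compact and convex, $\Gamma\succeq0$ and $Y=\mu+\epsilon$ with $\mu\in D$. If $\hat\mu$ minimizes $(Y-x)^\top\Gamma(Y-x)$ over $x\in D$, then*
$$(\hat\mu-\mu)^\top\Gamma(\hat\mu-\mu)\le\epsilon^\top\Gamma(\hat\mu-\mu).$$
*For standard Gaussian $\epsilon$, the risk of $\hat\mu$ is therefore at most $\mathbb E\max_{x\in D}g^\top\Gamma x$.*

*Proof.* First-order optimality gives $(Y-\hat\mu)^\top\Gamma(\mu-\hat\mu)\le0$, which is the stated inequality. For the risk bound, take expectations and use $\mathbb E[\epsilon^\top\Gamma\mu]=0$. ∎

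**Lemma 4.** *For every body $B$ there is $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\ge(\mathbb E\|g\|^2)^{1/2}$ and $\mathbb E\|\Gamma g\|_*\le\kappa(B)$.*

*Proof.* Let $L:=(\mathbb E\|g\|^2)^{1/2}$. Choose a measurable $\varphi$ with $\|\varphi(x)\|_*=\|x\|/L$ and $x^\top\varphi(x)=\|x\|^2/L$. Then $V:=\mathbb E[\varphi(g)g^\top]$ has trace $L$, and $Q_1\varphi(x)=Vx$.

The operator $Q_1$ is self-adjoint, so it has the same norm on $L^2$ for $\|\cdot\|_*$ as for $\|\cdot\|$. Since $\mathbb E\|\varphi(g)\|_*^2=1$, we get $\mathbb E\|Vg\|_*\le\kappa(B)$. Set $\Gamma:=(VV^\top)^{1/2}$. Then $\Gamma g$ and $Vg$ have the same law, and $\operatorname{tr}\Gamma\ge\operatorname{tr}V$. ∎

**Lemma 5.** *For all $k\ge1$ and all square integrable $f$, it holds that $\|Q_kf\|_{L^2}\le(e\kappa(B))^k\|f\|_{L^2}$.*

*Proof.* We use a standard decoupling argument. Let $Z_1,\dots,Z_k$ be independent standard Gaussian vectors and $\bar Z:=k^{-1/2}\sum_iZ_i$. Regard $f(\bar Z)$ as a function of $(Z_1,\dots,Z_k)$, apply $Q_1$ in each of the $k$ arguments, and take the conditional expectation given $\bar Z$. Call the result $Jf(\bar Z)$.

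By Fubini's theorem, each application of $Q_1$ increases the $L^2$ norm by a factor of at most $\kappa(B)$. Conditional expectation is a contraction. Hence $\|Jf\|_{L^2}\le\kappa(B)^k\|f\|_{L^2}$.

The operator $J$ acts coordinatewise, so we can identify it on the scalar functions $e_a(x):=\exp(a^\top x-|a|^2/2)$, whose span is dense. We have $e_a(\bar Z)=\prod_ie_{a/\sqrt k}(Z_i)$ and $Q_1e_a(x)=a^\top x$. Therefore
$$\mathbb E[Je_a(\bar Z)\,e_{a'}(\bar Z)]=\prod_{i=1}^k\mathbb E\Big[\frac{a^\top Z_i}{\sqrt k}\,e_{a'/\sqrt k}(Z_i)\Big]=\frac{(a^\top a')^k}{k^k}.$$
On the other hand, $\mathbb E[Q_ke_a(g)\,e_{a'}(g)]=(a^\top a')^k/k!$. Thus $Q_k=(k^k/k!)J$, and $k^k/k!\le e^k$. ∎

## Appendix B. Proofs

We abbreviate $T=T(B)$, and similarly for $\rho,\rho_0,\kappa,\omega$ and $v$.

### B.1 Proof of Lemma 1

Let
$$\mathcal L(H,\Omega):=\mathbb E\operatorname{tr}\Gamma\big((HX-I)\Omega(HX-I)^\top+HH^\top\big).$$
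The risk of $HY$ at $\theta$ is $\mathcal L(H,\theta\theta^\top)$. Since $\mathcal L$ is affine in $\Omega$, the worst-case risk is $\sup_{\Omega\in\mathcal K}\mathcal L(H,\Omega)$. Completing the square shows that $\min_H\mathcal L(H,\Omega)=\Phi(\Omega)$, attained at $H_\Omega=\Omega X^\top(I+X\Omega X^\top)^{-1}$.

This gives $R^{\rm lin}\ge\sup_{\mathcal K}\Phi$. It also gives the two properties of $\Phi$, because each $\mathcal L(H,\cdot)$ has them.

For the reverse inequality, let $\mathcal H$ be the convex set of measurable maps $H(X)$ with finite worst-case risk. By (F1),
$$R^{\rm lin}=\max_{\Omega\in\mathcal K}\inf_{H\in\mathcal H}\mathcal L(H,\Omega).$$
Fix $\Omega\in\mathcal K$, a positive definite $\Omega_0\in\mathcal K$ and $\eta\in(0,1)$. Set $\Omega':=(1-\eta)\Omega+\eta\Omega_0$. A fixed multiple of $\Omega'$ dominates all elements of $\mathcal K$, and $\Phi(\Omega')\le\operatorname{tr}\Gamma\Omega'<\infty$. Hence $H_{\Omega'}\in\mathcal H$. Moreover,
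$$(1-\eta)\mathcal L(H_{\Omega'},\Omega)\le\mathcal L(H_{\Omega'},\Omega')\le\sup_{\mathcal K}\Phi.$$
Letting $\eta\to0$ finishes the proof. ∎

### B.2 Proof of Proposition 1

Fix $\Omega\in\mathcal K$ and an estimator $\hat\theta$. Let $s^2:=4/(27T^2)\le1$, and draw $\theta\sim N(0,s^2\Omega)$ independently of $(X,\epsilon)$. By (3) and Markov's inequality, $\mathbb P(\theta\notin B)\le\alpha:=4/27$.

We first work conditionally on $X$. Let $W$ be the loss of $\hat\theta$ and let $W_0$ be the loss of the posterior mean. The posterior is Gaussian with a covariance that does not depend on $Y$. By (F2), $\mathbb P(W>t)\ge\mathbb P(W_0>t)$ for all $t$. Furthermore, $W_0$ is a non-negative combination of independent $\chi_1^2$ variables, so $\mathbb EW_0^2\le3(\mathbb EW_0)^2$.

Let $q$ be the decreasing quantile function of $W_0$. Then
$$\mathbb E[W\mathbf 1_{\theta\in B}]\ge\int_0^\infty\big(\mathbb P(W_0>t)-\alpha\big)_+\,dt=\mathbb EW_0-\int_0^\alpha q(u)\,du.$$
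By the Cauchy–Schwarz inequality, the last integral is at most $(\alpha\,\mathbb EW_0^2)^{1/2}\le\sqrt{3\alpha}\,\mathbb EW_0=\frac23\mathbb EW_0$.

We now average over $X$. The left-hand side is then at most the worst-case risk of $\hat\theta$ on $B$, and $\mathbb EW_0=\Phi(s^2\Omega)\ge s^2\Phi(\Omega)$. Thus $R\ge4\Phi(\Omega)/(81T^2)$, and the claim follows from Lemma 1. ∎

### B.3 Proof of Proposition 2

For invertible $A$, replacing $(B,X,\Gamma)$ by $(AB,XA^{-1},A^{-\top}\Gamma A^{-1})$ preserves both risks and replaces $\mathcal K$ by $A\mathcal KA^\top$. The constants $\rho$, $T$ and $\kappa$ are unchanged. Positive definite matrices are dense in $\mathcal K$. By (3), it therefore suffices to bound $L:=(\mathbb E\|g\|^2)^{1/2}$ under the assumption $I\in\mathcal K$.

Take $X=I$ and $\Gamma$ from Lemma 4. Lemma 1 gives
$$R^{\rm lin}\ge\Phi(I)=\tfrac12\operatorname{tr}\Gamma\ge L/2.$$
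Lemma 3 gives $R\le\mathbb E\|\Gamma g\|_*\le\kappa$. Hence $L\le2\rho\kappa$. ∎

### B.4 Proof of Lemma 2

Let $\Pi$ be the orthogonal projection onto $F^\perp$, and take $X=t\Pi$ with $t>0$. Since $X\Omega=0$, Lemma 1 gives
$$R^{\rm lin}\ge\Phi(\Omega')\ge\Phi(\Omega)=\operatorname{tr}\Gamma\Omega.$$
Let $\hat\theta$ minimize $|Y-Xx|$ over $x\in B$. Then $\hat\theta-\theta\in2B$. Lemma 3, applied to $D=XB$ with Euclidean loss, gives $|\Pi(\hat\theta-\theta)|\le|\epsilon|/t$. Therefore $R\le\mathbb E\,h(|\epsilon|/t)$, where
$$h(\eta):=\max\{x^\top\Gamma x:x\in2B,\ |\Pi x|\le\eta\}.$$
The function $h$ is bounded. By compactness, $h(\eta)\to4\max_{\theta\in B\cap F}\theta^\top\Gamma\theta$ as $\eta\to0$. The claim follows by letting $t\to\infty$ in $R^{\rm lin}\le\rho R$ and using dominated convergence. ∎

### B.5 Proof of Proposition 3

The triangle and Cauchy–Schwarz inequalities give $b\le1$, and we have $\ell\le b\,\mathbb E|g|\le b\sqrt N$. Let $k:=\lfloor\ell^2/(4b^2)\rfloor\le N/4$. If $k=0$, then $\ell^4/(b^2N)\le4\ell^2/N\le4$, and the claim follows from $\rho\ge1$.

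Otherwise $k\ge\ell^2/(8b^2)$. By (F3),
$$\mathbb E\min_{|z|=1}\|UGz\|\ge\ell/2,\qquad\mathbb E\|G\|_{\rm op}\le\tfrac32\sqrt N.$$
With $a:=\ell/(3\sqrt N)$, some realization $G\ne0$ therefore satisfies $\min_{|z|=1}\|UGz\|\ge a\|G\|_{\rm op}$. The matrix $A:=UG/\|G\|_{\rm op}$ then satisfies $\|Az\|\ge a|z|$ for all $z\in\mathbb R^k$, and $AA^\top\preceq UU^\top\in\mathcal K$.

We apply Lemma 2 with $F=\operatorname{range}(A)$, $\Omega=AA^\top$ and $\Gamma=(A^\dagger)^\top A^\dagger$, where $A^\dagger$ is the pseudoinverse. Since $A$ is injective, $\operatorname{tr}\Gamma\Omega=k$. For $\theta=Az\in B$, we have $\theta^\top\Gamma\theta=|z|^2\le a^{-2}$. Hence
$$\rho\ge\frac{ka^2}4\ge\frac{\ell^4}{288\,b^2N}.\qquad∎$$

### B.6 Proof of Proposition 4

Let $\tau$ be the maximum of $(\mathbb E\|\sum_{i=1}^N\xi_ix_i\|^2)^{1/2}$ over vectors with $\sum_i\|x_i\|^2\le1$. By (F4), it suffices to show that $\kappa\le2\tau$.

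Let $f$ be square integrable. Replacing $f$ by its odd part preserves $Q_1f$ and does not increase $\|f\|_{L^2}$, so we assume that $f$ is odd. Let $r:=N^{-1/2}$, let $Z_1,\dots,Z_N$ be independent standard Gaussian vectors, and set $\bar Z:=r\sum_iZ_i$. Each $Z_i$ has correlation $r$ with $\bar Z$, so Mehler's formula gives
$$\mathbb E\Big[r\sum_{i=1}^Nf(Z_i)\,\Big|\,\bar Z\Big]=Nr\sum_{k\text{ odd}}r^kQ_kf(\bar Z)=Q_1f(\bar Z)+\sum_{k\ge3}r^{k-1}Q_kf(\bar Z).\tag{4}$$

The vectors $f(Z_i)$ are independent and symmetric. Inserting independent signs and conditioning on the $Z_i$ yields
$$\mathbb E\Big\|r\sum_if(Z_i)\Big\|^2=r^2\,\mathbb E\Big\|\sum_i\xi_if(Z_i)\Big\|^2\le\tau^2\|f\|_{L^2}^2.$$
The left-hand side of (4) thus has $L^2$ norm at most $\tau\|f\|_{L^2}$.

We have $r\le1/(9\kappa)$. By Lemma 5, the last sum in (4) has $L^2$ norm at most $\|f\|_{L^2}$ times
$$\sum_{k\ge3}r^{k-1}(e\kappa)^k=\frac{r^2e^3\kappa^3}{1-e\kappa r}\le\frac{e^3}{81(1-e/9)}\,\kappa\le\frac\kappa2.$$
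Hence $\|Q_1f\|_{L^2}\le(\tau+\kappa/2)\|f\|_{L^2}$ for all $f$, which means that $\kappa\le\tau+\kappa/2$. Since $\kappa$ is finite, $\kappa\le2\tau$. ∎

### B.7 Proof of Theorem 1

The upper bound follows from Proposition 1.

For the first lower bound, we apply Proposition 3 to the vectors from Proposition 4. Using $b\le1$ and $N\le82\kappa^2$, we obtain
$$\rho\ge\frac{\kappa^4}{16\pi^2\cdot288\cdot82\,\kappa^2}=c\kappa^2.$$
Proposition 2 then gives $T\le2\rho\kappa\le C\rho^{3/2}$.

For the second lower bound, as in Section B.3, it suffices to bound $L:=(\mathbb E\|g\|^2)^{1/2}$ when $I\in\mathcal K$. Let $\Gamma$ be the matrix from Lemma 4, with eigenvalues $\gamma_1\ge\dots\ge\gamma_d$. Since $\sum_i\gamma_i\ge L$, there is a $k$ with
$$k\gamma_k\ge\frac L{1+\log d}.$$
We apply (F5) to $D=\Gamma B$ with $j=\lceil k/2\rceil$, noting that $w(D)\le\kappa$. Let $F$ be the preimage under $\Gamma$ of the resulting subspace. It has codimension less than $j$, and
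$$\max_{\theta\in B\cap F}\theta^\top\Gamma^2\theta\le C\kappa^2/k.$$
The orthogonal projection $\Pi_F$ satisfies $\Pi_F\preceq I$ and
$$\operatorname{tr}\Gamma^2\Pi_F\ge\sum_{i\ge j}\gamma_i^2\ge k\gamma_k^2/2.$$
Lemma 2, with $\Omega=\Pi_F$ and test matrix $\Gamma^2$, gives $(k\gamma_k)^2\le C\rho\kappa^2$. Together with $\kappa\le C\log(2d)$, this yields $L^2\le C\rho\log^4(2d)$. ∎

### B.8 Proof of Theorem 2

Let $D=XB$ and $\delta_k=\delta_k(D)$. Estimators of $\mu=X\theta$ can be projected onto the range of $X$ without increasing their loss or affecting linearity. Hence $R$ and $R^{\rm lin}$ are the minimax risks for estimating $\mu\in D$ from $\mu+\epsilon$ under squared Euclidean loss.

*Lower bound.* We first show that $R^{\rm lin}\ge\frac14\min\{k,\delta_k^2\}$. The worst-case risk of $HY$ is
$$\|H\|_F^2+\max_{\mu\in D}|(I-H)\mu|^2.$$
If $\|H\|_F^2<k/4$, the singular value decomposition gives $H=H_1+H_2$ with $\operatorname{rank}H_1<k$ and $\|H_2\|_{\rm op}\le1/2$. Then
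$$|\mu-(I-H_2)^{-1}H_1\mu|=|(I-H_2)^{-1}(I-H)\mu|\le2|(I-H)\mu|.$$
Since $(I-H_2)^{-1}H_1$ has rank less than $k$, it follows that $\max_{\mu\in D}|(I-H)\mu|\ge\delta_k/2$, as required.

If $\delta_k>0$, rescale $X$ so that $\delta_k^2=k$. This does not change the ratio in the definition of $\omega$. Lemma 3 gives $R\le w(D)$, and hence $\sqrt k\,\delta_k=k\le4\rho_0w(D)$. Thus $\omega\le4\rho_0$.

*Upper bound.* We claim that, for all $k\ge1$,
$$\min\{k,\delta_k^2\}\le8\pi e^3v^2R.\tag{5}$$
Assume this for the moment. Let $k$ be the largest positive integer with $\delta_k^2\ge k$, or $k=0$ if there is none. Projecting $Y$ onto a subspace that attains $\delta_{k+1}$ gives $R^{\rm lin}\le k+\delta_{k+1}^2$. Since $\delta_{k+1}^2<k+1$, both terms are bounded by (5). Hence $R^{\rm lin}\le16\pi e^3v^2R\le1010v^2R$.

It remains to prove (5), for which we may assume $\delta_k>0$.

*Step 1: choice of a subspace.* Choose $\mu_1,\dots,\mu_k\in D$ that span a parallelepiped of maximal $k$-dimensional volume. Let $E$ be their span, which we identify with $\mathbb R^k$. Let $h_i$ be the distance from $\mu_i$ to the span of the others, and let $\sigma:=\min_ih_i$.

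By maximality, no point of $D$ is farther than $h_i$ from the span of $\{\mu_j:j\ne i\}$. Consequently, $\sigma\ge\delta_k$, and $\operatorname{dist}(\mu,E)\le\sigma$ for all $\mu\in D$. For $M:=(\mu_1,\dots,\mu_k)\in\mathbb R^{k\times k}$, the rows of $M^{-1}$ have norms $1/h_i$, so $\|M^{-1}\|_F\le\sqrt k/\sigma$.

*Step 2: a bounded set of large volume.* Let $D':=\Pi_ED$. There is a centered ellipsoid $\mathcal E\supseteq D'$ in $E$ with $\operatorname{vol}\mathcal E\le v^k\operatorname{vol}D'$. Write $\mathcal E$ as the image of the unit ball under a positive definite matrix $A$ with eigenvalues $a_i$. The columns of $A^{-1}M$ have norm at most one, so
$$\sum_i\frac1{a_i}=\operatorname{tr}(A^{-1}MM^{-1})\le\|A^{-1}M\|_F\|M^{-1}\|_F\le\frac k\sigma.$$
Let $\mathcal E'\subseteq\mathcal E$ be the ellipsoid with the same axes and semi-axis lengths $\min\{a_i,\sigma\}$. Their harmonic mean, and hence their geometric mean, is at least $\sigma/2$. The unit ball contains a cube of side $2/\sqrt k$, so $(\operatorname{vol}\mathcal E')^{1/k}\ge\sigma/\sqrt k$.

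The function $x\mapsto\operatorname{vol}(D'\cap(x+\mathcal E'))$ is supported in $2\mathcal E$ and has integral $\operatorname{vol}D'\operatorname{vol}\mathcal E'$. By (F2), it is maximal at zero. The set $S:=D'\cap\mathcal E'$ therefore satisfies
$$(\operatorname{vol}S)^{1/k}\ge\frac{\sigma}{2v\sqrt k}.$$

*Step 3: a prior.* Let $\lambda:=\min\{1,\sqrt k/\sigma\}$ and let $Z$ be uniform on $\lambda S$. Let $\mu$ be the point of smallest norm in $\lambda D\subseteq D$ with $\Pi_E\mu=Z$. Its components in $E$ and $E^\perp$ both have norm at most $\lambda\sigma$, so $|\mu|^2\le2k$. The mutual information between $Z$ and $Y=\mu+\epsilon$ is thus at most $\mathbb E|\mu|^2/2\le k$.

Let $\hat\mu$ be any estimator. Since Gaussians maximize entropy for a given second moment, the conditional differential entropy of $Z$ satisfies
$$\log\operatorname{vol}(\lambda S)-k\le\mathsf h(Z\mid Y)\le\frac k2\log\Big(\frac{2\pi e}k\,\mathbb E|Z-\Pi_E\hat\mu|^2\Big).$$
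It follows that
$$\mathbb E|\hat\mu-\mu|^2\ge\frac{k\lambda^2(\operatorname{vol}S)^{2/k}}{2\pi e^3}\ge\frac{\min\{k,\sigma^2\}}{8\pi e^3v^2}.$$
Since $\sigma\ge\delta_k$, this proves (5). The equivalence stated in the theorem follows from the two bounds and (F6). ∎

### B.9 Proof of Corollary 1

For the lower bounds we apply Proposition 3 to vectors in $\mathbb R^d$. In the Schatten case, these vectors are placed on the diagonal.

(1) The norm lies between the Euclidean norm and $d^{1/p-1/2}$ times the Euclidean norm. Hence $T^2\le d^{2/p-1}$, and Proposition 1 gives the upper bound. For the lower bound, take $N=d$ and $U=I/\sqrt d$. Then $b=d^{1/p-1}$, and $\|g\|_p\ge d^{1/p-1}\|g\|_1$ gives $\ell\ge\sqrt{2/\pi}\,d^{1/p-1/2}$. Thus $\ell^4/(b^2N)\ge4\pi^{-2}d^{2/p-1}$.

(2) Let $q:=\max\{2,\log d\}$. For $p\ge q$, the $p$-norm and the $q$-norm differ by a factor of at most $e$. Together with (F7), this gives $T^2\le C\min\{p,\log d\}$ for all $p\ge2$, and hence the upper bound.

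For the lower bound, let $N:=\lfloor\min\{p,\log_2d\}\rfloor\ge1$. Take the vectors constructed in Section 3.2 for this $N$ and multiply them by $2^{-N/p}\ge1/2$. Each then has $p$-norm $N^{-1/2}$. Considering the coordinate $s=\operatorname{sign}(g)$ shows that $\|Ug\|_p\ge\sum_i|g_i|/(2\sqrt N)$. Thus $\ell^2\ge N/(2\pi)$ and $\rho\ge cN$. The bound on $\rho_0$ follows from Theorem 2, (F6) and (F7).

(3) If the columns of $U$ satisfy $\sum_i\|x_i\|^2\le1$, then $\|A_jU\|_F\le1$ for all $j$. Each function $g\mapsto|A_jUg|$ is therefore $1$-Lipschitz with mean at most one. Gaussian concentration and a union bound give $\mathbb P(\|Ug\|>1+t)\le me^{-t^2/2}$. Hence $T^2\le C\log(2m)$, and Proposition 1 gives the upper bound. The cube in $\mathbb R^m$ attains this order by (2) when $m\ge2$, and the case $m=1$ follows from $\rho\ge1$. ∎
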